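# The Price of Continuity in Pure Exploration with Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky Track-and-Stop is asymptotically optimal for pure exploration with multiple correct answers, and its sampling proportions settle down on each fixed instance. We show that in general no algorithm has both properties uniformly over instances. Algorithms with concentrated proportions lose exactly a factor $\kappa$, the loss of the best *continuous* substitute for the oracle weights. The same factor governs many workers who sample without communicating. It equals $1$ for every single-answer problem, $2K/(1+\sqrt{K-1})^2$ for $\epsilon$-best arm identification, and $K$ for finding any arm below a threshold. In general it is not computable, even within a factor smaller than $2$.

## 1 Introduction

In *pure exploration*, a learner samples $K$ unknown distributions until it can answer a question about their means $\mu$ with error probability at most $\delta$. Degenne and Koolen (2019) solved the case where several answers may be correct. The optimal sample complexity is asymptotically $T^*(\mu)\log(1/\delta)$. The optimal sampling proportions, or *oracle weights*, form an upper hemicontinuous set-valued map, whose values need not be convex. Their Sticky Track-and-Stop algorithm handles this by breaking ties in a fixed order. On each instance it is optimal, and its proportions converge to the oracle weights of one answer, determined by the instance.

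These guarantees concern one instance at a time. We ask whether they can hold *uniformly* over a compact set of instances. Uniformity is what an experimenter needs, since she chooses $\delta$ without knowing $\mu$. Concentration of the proportions tells her that repeated runs use the same resources. It is also forced on her if the experiment is divided among many sites that do not communicate, because their pooled proportions are an average of independent vectors.

**Our contribution.** We call an algorithm *stable* if its proportions concentrate uniformly. We determine the best uniform ratio between the sample complexity of a stable algorithm and $T^*(\mu)\log(1/\delta)$. It is the loss $\kappa$ of the best continuous map from instances to weights, which we call the *price of continuity*. The lower bound is a trade-off valid for every algorithm (Theorem 1), and a variant of Track-and-Stop matches it (Theorem 9).

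The optimal ratio for $J$ non-communicating workers tends to $\kappa$ as $J$ grows. Shared randomness removes this loss in expectation, but not from guarantees that hold with high probability (Theorem 10).

We compute $\kappa$ for standard problems (Table 1). For example, deciding *whether* some arm is low and finding *which* arm is low have the same $T^*$. The first task parallelises perfectly. For the second, no stable algorithm has a better ratio than round robin, and $o(\sqrt K)$ workers are asymptotically no faster than one.

Finally, the max-min formula for $T^*$ has no computable counterpart for $\kappa$. For one fixed problem, given the set of instances, it is undecidable whether $\kappa=1$ or $\kappa\ge2$. It is even undecidable whether two workers can be twice as fast as one (Theorem 11).

| Identification problem | Instances considered | $\kappa$ |
|---|---|---|
| Any single-answer problem | any | $1$ |
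| $\epsilon$ Best Arm | include $[0,\epsilon]^K$ | $2K/(1+\sqrt{K-1})^2$ |
| Any Low Arm, Any Sign | include $\{\mu\in[-1,0]^K:\min_k\mu_k=-1\}$ | $K$ |
| Localisation (Section 6) | a disc given as input | $1$ or $\ge2$, undecidable which |

*Table 1: The price of continuity on compact sets of instances with finite $T^*$.*

**Related work.** Track-and-Stop is due to Garivier and Kaufmann (2016), who later studied $\epsilon$-best arm identification (Garivier and Kaufmann, 2021). Poiani et al. (2025a) give finite-confidence bounds for it and for its sticky version. Their single-answer bound depends on the instance only through $T^*$, and is thus uniform. The theory has been extended to infinitely many answers (Poiani et al., 2025b), to ranking and selection (Wang and You, 2026) and, for single answers, to general distributions (Degenne and Serré, 2026). The lower bounds in this line of work hold instance by instance, and cannot detect $\kappa$.

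Stability goes back to Lai and Wei (1982). For regret minimisation, Praharaj and Khamaru (2025) show that several minimax optimal algorithms are unstable. Chen and Lu (2026) and Wang et al. (2026) prove trade-offs between worst-case regret and the worst-case standard deviation of the pull counts. We use a normalised form of their measure. Their trade-off comes from gaps too small to be resolved by the data. Ours comes from the topology of the oracle weights, and vanishes for single-answer problems. Hillel et al. (2013) and Tao et al. (2019) limit the speedup of collaborative best arm identification at constant confidence. Those limits disappear for fixed $K$ as $\delta\to0$, while ours persist.

Several of our tools are borrowed. Fixed-point and covering theorems give lower bounds in replicable learning (Chase et al., 2023; Dixon et al., 2023). Topological obstructions to coordination, and random tie-breaking as a remedy, appear in multi-player bandits with collisions (Bubeck and Budzinski, 2020; Liu and Sellke, 2022). Reductions from loop contractibility were introduced for wait-free computation by Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997).

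## 2 Notations

We use the model of Degenne and Koolen (2019), with $K\ge2$ Gaussian arms of variance $1$. The mean vector lies in $\mathcal M\subseteq\mathbb R^K$. There is a set $\mathcal I$ of $m<\infty$ answers, of which $i^*(\mu)$ are correct at $\mu$. Each alternative $\neg i=\{\lambda\in\mathcal M:i\notin i^*(\lambda)\}$ is assumed non-empty. We write $L=\log(1/\delta)$, $\triangle_K$ for the simplex and $\mathbf 1$ for the all-ones vector. For $n\in[0,\infty)^K$ we write $|n|=\sum_kn_k$. Vector inequalities are coordinatewise.

**Algorithms.** For each $\delta$, an algorithm has a possibly randomised sampling rule, a stopping time $\tau\ge1$ and a recommendation $\hat\imath$. It is $\delta$-correct if $\mathbb P_\lambda(\tau<\infty,\hat\imath\notin i^*(\lambda))\le\delta$ for all $\lambda\in\mathcal M$. The sampling rule is defined at all times, including after $\tau$. After $t$ samples, $N_t$ is the vector of pull counts and $\hat\mu_t$ the vector of empirical means, with $0$ for arms not yet pulled. We extend $N_t$ to real $t$ by linear interpolation.

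**Divergences.** Let
$$D(n,\mu,\neg i)=\inf_{\lambda\in\neg i}\tfrac12\sum_kn_k(\mu_k-\lambda_k)^2,\qquad D(n,\mu)=\max_iD(n,\mu,\neg i).$$
Their maxima over $n\in\triangle_K$ are $D(\mu,\neg i)$ and $D(\mu)=1/T^*(\mu)$. The *oracle answers* $i_F(\mu)$ are the maximisers of $D(\mu,\neg i)$.

The function $D(n,\mu,\neg i)$ is concave, non-decreasing and positively homogeneous in $n$. By the triangle inequality, $\sqrt{2D(n,\mu,\neg i)}$ is $\sqrt{|n|}$-Lipschitz in $\mu$ for the sup norm. We also use Theorem 4 of Degenne and Koolen (2019): these divergences are continuous on $\triangle_K\times\mathcal M$ and $\mathcal M$, and $i_F$ is upper hemicontinuous. The latter means that $i_F(\mu')\subseteq i_F(\mu)$ for $\mu'$ near $\mu$.

**Ratio and variability.** Fix a non-empty compact set $\Theta\subseteq\mathcal M$ on which $D(\mu)>0$. The *ratio* $\alpha$ and the *variability* $\sigma$ of an algorithm are
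$$\alpha=\limsup_{\delta\to0}\sup_{\mu\in\Theta}\frac{\mathbb E_\mu[\tau]}{T^*(\mu)L},\qquad \sigma^2=\limsup_{\delta\to0}\sup_{\mu\in\Theta}\sup_t\sum_k\operatorname{Var}_\mu\Big(\frac{N_{t,k}}t\Big),$$
where $t$ ranges over $[T^*(\mu)L,KT^*(\mu)L]$. The algorithm is *stable* if $\sigma=0$.

**Workers.** In a $J$-worker algorithm, $J$ workers take turns in cyclic order. Each chooses arms using only its own samples and private randomness. They may follow different rules, agreed in advance. A referee sees all the data, and decides only when to stop and what to answer. The time $\tau$ counts all samples. Let $\alpha_J$ be the infimum of the ratios of $\delta$-correct $J$-worker algorithms. The optimal *speedup* is $J/\alpha_J$.

## 3 Lower Bound

A *rule* is a continuous map $w:\Theta\to\triangle_K$. The *price of continuity* is
$$\kappa=\inf_{\text{rules }w}\ \sup_{\mu\in\Theta}\ \frac{D(\mu)}{D(w(\mu),\mu)}.$$
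Without the continuity requirement, the oracle weights would give the value $1$. Our main lower bound assumes neither continuity nor symmetry of the algorithm.

**Theorem 1.** *Every $\delta$-correct algorithm satisfies*
$$\alpha\ \ge\ \kappa\,\big(1-2(K\sigma)^{2/3}\big).$$
*In particular, stable algorithms have $\alpha\ge\kappa$. The same holds if $\sigma$ is defined with $N_\tau/\tau$ in place of $N_t/t$.*

The proof is in Appendix A. It rests on the fact that the *expected* proportions of any algorithm are continuous in $\mu$, however abruptly the algorithm reacts to its data. They form a rule, which must lose a factor $\kappa$ somewhere. If the variability is small, the realised proportions lose nearly as much there. The next lemma turns this into a delay.

**Lemma 2.** *For $C>0$ and $\zeta\in(0,1)$ there is $c>0$ such that, for all small $\delta$, all $\delta$-correct algorithms and all $\mu$,*
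$$\mathbb P_\mu\big(\tau\le CL,\ D(N_\tau,\mu)\le(1-\zeta)L\big)\le e^{-cL}.$$
*Consequently, for every $t\le CL$,*
$$\mathbb P_\mu(\tau>t)\ \ge\ \mathbb P_\mu\big(D(N_t,\mu)\le(1-\zeta)L\big)-e^{-cL}.\tag{1}$$

The hard instance in Theorem 1 may move with $\delta$. This is why the theorem is compatible with the pointwise guarantees of Sticky Track-and-Stop. It shows that when $\kappa>1$, no change to that algorithm can make both guarantees uniform.

With many workers, small variability is automatic.

**Corollary 3.** *For all $J$, we have $\kappa\,(1-2(K^2/J)^{1/3})\le\alpha_J\le\kappa$. Hence $\alpha_J\to\kappa$ as $J\to\infty$.*

*Proof.* The counts $N^j_t$ of the workers are independent, and $|N^j_t|\le t/J+1$. Thus
$$\sum_k\operatorname{Var}_\mu(N_{t,k})\le J(t/J+1)^2,\tag{2}$$
and $\sigma^2\le1/J$. Apply Theorem 1. The upper bound is proved in Section 5.2. ∎

## 4 Properties of the Price of Continuity

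Say that $n$ *certifies* answer $i$ at $\mu$ if $D(n,\mu,\neg i)\ge1$. For $S\subseteq\mathcal I$, let $T_S(\mu)$ be the infimum of $|n|$ over the vectors that certify *all* answers in $S$. Then $T^*=\min_iT_{\{i\}}$ and $T_S\le\sum_{i\in S}T_{\{i\}}$. We bound $\kappa$ on both sides in terms of $T_S$.

### 4.1 Convexity

It is enough to certify all tied answers at once. The proof is the partition-of-unity argument for approximate selections (Cellina, 1969).

**Lemma 4.** *Let $S$ be an upper hemicontinuous map from $\Theta$ to non-empty subsets of $\mathcal I$. Let $f$ be continuous, with $T_{S(\mu)}(\mu)<f(\mu)$ on $\Theta$. Then some rule satisfies $D(w(\mu),\mu)\ge1/f(\mu)$ on $\Theta$.*

*Proof.* For each $\nu\in\Theta$, choose $n^\nu$ with $|n^\nu|<f(\nu)$ and $D(n^\nu,\nu,\neg i)>1$ for all $i\in S(\nu)$. For $\mu$ in an open neighbourhood of $\nu$, we have $S(\mu)\subseteq S(\nu)$ and $|n^\nu|<f(\mu)$, and $n^\nu$ certifies all of $S(\nu)$ at $\mu$.

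Take a finite partition of unity $(\psi_\nu)$ subordinate to these neighbourhoods, and let $n(\mu)=\sum_\nu\psi_\nu(\mu)n^\nu$. Then $|n(\mu)|<f(\mu)$. By concavity, $n(\mu)$ certifies each $i\in S(\mu)$. Take $w=n/|n|$. ∎

**Proposition 5.** *We have $1\le\kappa\le\min\{K,\max_{\mu\in\Theta}|i_F(\mu)|\}$. In particular, $\kappa=1$ for all single-answer problems.*

*Proof.* The uniform rule satisfies $\mathbf 1/K\ge w/K$ for all $w\in\triangle_K$, so it loses at most a factor $K$. For the other bound, apply Lemma 4 with $S=i_F$. Oracle answers are correct on $\Theta$, so a single-answer problem has only one. ∎

### 4.2 Covering

One might hope that a fixed order lets a rule pass between answers two at a time, and so avoid certifying many at once. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) rules this out. It states that closed sets $A_1,\dots,A_K\subseteq\triangle_K$ have a common point if every $x\in\triangle_K$ lies in some $A_k$ with $x_k>0$.

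**Lemma 6.** *Let $\varphi:\triangle_K\to\Theta$ be continuous and $S=\{i_1,\dots,i_K\}$. Suppose that $D(\varphi(x),\neg i)>0$ only if $i=i_k$ for some $k$ with $x_k>0$. Then*
$$\kappa\ge\inf_x\frac{T_S(\varphi(x))}{T^*(\varphi(x))}.$$

*Proof.* Let $w$ be a rule that loses at most a factor $a<\infty$. Let $A_k$ be the closed set of those $x$ for which $aT^*(\mu)w(\mu)$ certifies $i_k$ at $\mu=\varphi(x)$. That vector always certifies some answer, which must be an $i_k$ with $x_k>0$. So the $A_k$ have a common point, and there $T_S\le aT^*$. ∎

### 4.3 Consequences for Standard Problems

We take $\mathcal M=\mathbb R^K$ and consider three problems of Degenne and Koolen (2019).

- In *$\epsilon$ Best Arm*, answer $k$ is correct if $\mu_k\ge\max_j\mu_j-\epsilon$.
- In *Any Low Arm*, answer $k$ is correct if $\mu_k\le0$, and "no" is correct if there is no such arm.
- In *Any Sign*, $(k,\mathrm{lo})$ is correct if $\mu_k\le0$, and $(k,\mathrm{hi})$ is correct if $\mu_k\ge0$.

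Let $\Theta_0=\{\mu\in[-1,0]^K:\min_k\mu_k=-1\}$.

**Theorem 7.** *For $\epsilon$ Best Arm with $\epsilon>0$ and $\Theta\supseteq[0,\epsilon]^K$,*
$$\kappa=\frac{2K}{(1+\sqrt{K-1})^2}.$$
*For Any Low Arm and Any Sign with $\Theta\supseteq\Theta_0$, we have $\kappa=K$.*

The first value exceeds $1$ for every $K\ge3$. It equals $5/4$ at $K=10$ and increases to $2$.

Corollary 3 is informative only when there are many workers. For Any Low Arm we can also treat few workers.

**Theorem 8.** *For Any Low Arm with $\Theta\supseteq\Theta_0$, the speedup satisfies*
$$\frac J{\alpha_J}\le\Big(1+\frac J{\sqrt K}\Big)^2\qquad\text{and}\qquad\frac J{\alpha_J}\le\max\Big\{\frac{4eJ}K,\ 2\log_2(2K)\Big\}.$$

Both theorems are proved in Appendix B. In contrast, the single-answer question "is there a low arm?" has speedup $J$, by Corollary 3 and Proposition 5. Both questions have $T^*=2$ on $\Theta_0$.

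## 5 Algorithms for the Stable and Parallel Settings

### 5.1 Smooth Track-and-Stop

We replace the oracle weights in Track-and-Stop by a fixed continuous map. The stopping rule uses the Gaussian mixture martingale of Robbins (1970).

> **Algorithm 1: Smooth Track-and-Stop.**
>
> Input: $\delta$, and a continuous $w:\mathbb R^K\to\triangle_K$ with all coordinates at least $b>0$.
>
> *Each worker.* Let $n_s$ and $\hat\nu_s$ be its own counts and empirical means after $s$ pulls. Its next pull is an arm minimising $n_{s,k}-\sum_{r=0}^sw_k(\hat\nu_r)$.
>
> *Referee.* Let $\tilde N_{t,k}=N_{t,k}^2/(N_{t,k}+1)$. Stop and return $i$ as soon as $D(\tilde N_t,\hat\mu_t,\neg i)\ge L+\frac K2\log(1+t)$.

### 5.2 Sample Complexity

**Theorem 9.** *For every $J\ge1$, Smooth Track-and-Stop is $\delta$-correct and stable. For each $\zeta>0$ there is $c>0$ such that, for all small $\delta$ and all $\mu\in\Theta$,*
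$$\mathbb P_\mu(\tau>t)\le e^{-ct}\qquad\text{for all integers }t\ge\frac{(1+\zeta)L}{D(w(\mu),\mu)}.$$
*In particular, $\mathbb E_\mu[\tau]\le(1+o(1))L/D(w(\mu),\mu)$ uniformly on $\Theta$.*

The proof is in Appendix C.1. Any rule can be turned into a valid input. Extend it to $\mathbb R^K$ by Tietze's theorem, project onto the simplex, and replace $w$ by $(1-Kb)w+b\mathbf 1$. This costs at most a factor $1/(1-Kb)$. Hence $\alpha_J\le\kappa$ for every $J$. Together with Theorem 1, this shows that **the infimum of the ratios of stable $\delta$-correct algorithms is exactly $\kappa$**.

### 5.3 Shared Randomness

Suppose now that the workers also see a common random seed. They can use it to move the hard instances to a random location. This repairs the expectation of $\tau$, but leaves a heavy tail.

**Theorem 10.** *Consider $\delta$-correct $J$-worker algorithms with a shared seed.*

1. *The infimum of their ratios is $1$.*
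2. *Let $0<x<\kappa/(1+2K/\sqrt J)$. There is $c>0$ such that, for all small $\delta$, every such algorithm satisfies*
$$\sup_{\mu\in\Theta}\mathbb P_\mu\big(\tau>xT^*(\mu)L\big)\ge cL^{-K/2}.$$

The proof is in Appendix C.2. Part 1 gives $\alpha_1=1$, so uniformity alone is free, and the loss in Theorem 1 is due to stability.

For $x>\kappa$, Theorem 9 makes the probability in part 2 exponentially small in $L$. So suppose that the sample complexity bound must hold with probability $1-L^{-K}$. Then its optimal constant tends to $\kappa$ as $J\to\infty$, however much randomness is shared.

## 6 The Price of Continuity Is Not Computable

When the alternatives are finite unions of polyhedra, $T^*(\mu)$ is obtained by solving one convex program per answer. We show that no algorithm computes $\kappa$ for such problems.

There is a finitely presented group with undecidable word problem (Novikov, 1955; Boone, 1959). Triangulate its presentation complex. This gives a finite two-dimensional simplicial complex $X$ for which no algorithm decides whether a given closed edge path is contractible. Realise $X$ with the standard unit vectors as vertices, and measure distances in the sup norm. Let $r=1/50$. Fix a finite set $Q\subset X$ of rational points such that each point of $X$ is at distance less than $r$ from $Q$.

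The *Localisation* problem asks for the approximate position of an arm with positive mean. It has one arm for each $q\in Q$ and three further arms, with $\mathcal M=\mathbb R^K$. Answer $p\in Q$ is correct if $\mu_q>0$ for some $q$ in
$$B(p)=\{q\in Q:\|q-p\|_\infty\le2r\}.$$
The answer "no" is correct if no arm of $Q$ has positive mean. The three further arms play no role in the question.

**Theorem 11.** *From a closed edge path $\gamma$ in $X$, one can compute a set $\Theta_\gamma$ of Localisation instances with the following properties. It is a finite union of triangles with rational vertices, $T^*=2$ on it, and*

- *if $\gamma$ is contractible, then $\kappa=1$ and $\alpha_J=1$ for all $J$;*
- *otherwise, $\kappa\ge2$ and $\alpha_J>1$ for all $J\ge2$.*

*Hence no algorithm decides from $\Theta$ whether $\kappa=1$ or $\kappa\ge2$, nor whether $\alpha_2=1$.*

Here is the construction. Parametrise $\gamma$ over the boundary of $[0,1]^2$, piecewise linearly with rational breakpoints. Let $Z$ consist of the floor and the four walls of the cube $[0,1]^3$. This is a topological disc, whose boundary is the top rim. Write its points as $z=(y,s)$, where $s$ is the height. Let $h$ equal $1$ on $[0,r]$ and $0$ on $[2r,\infty)$, and be linear in between. For $q\in Q$, set
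$$\mu_q(z)=\begin{cases}1&\text{on the floor,}\\ \max\{1-s,\ h(\|q-\gamma(y)\|_\infty)\}&\text{on the walls.}\end{cases}$$
The means of the three further arms are the coordinates of $z$. Thus $z\mapsto\mu(z)$ is a piecewise linear embedding with rational coefficients, and we let $\Theta_\gamma=\mu(Z)$.

All $\mu_q$ lie in $[0,1]$, and at least one equals $1$. The answer "no" is therefore wrong on $\Theta_\gamma$, and
$$D(n,\mu,\neg p)=\tfrac12\sum_{q\in B(p)}n_q\mu_q^2,\qquad T^*(\mu)=2.\tag{3}$$

Efficient weights must sit near a single point of $X$. Along the rim, that point has to follow $\gamma$. An efficient rule therefore fills $\gamma$ with a disc. Appendix D makes this precise.

## 7 Conclusion

We determined the exact cost of making the guarantees of Sticky Track-and-Stop uniform. It is a topological quantity that equals $1$ for single answers, can be as large as $K$ for multiple answers, and is not computable in general. Several questions remain.

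- We found the limit of $\alpha_J$ as $J\to\infty$. For fixed $J\ge2$ we have only bounds, even for Any Low Arm.
- Theorem 11 excludes approximating $\kappa$ within a factor below $2$. We do not know whether a larger constant factor can be achieved.
- Our proofs are written for Gaussian arms. The definition of $\kappa$ makes sense in any exponential family, where its value for $\epsilon$ Best Arm may differ.

## Appendix A. Lower Bound Proofs

### A.1 Proof of Lemma 2

We apply the change of measure used by Garivier and Kaufmann (2021) and Degenne and Koolen (2019), separately to each possible count vector.

Fix an answer $i$ and an integer vector $n$ with $|n|\le CL$ and $D(n,\mu)\le(1-\zeta)L$. Choose $\lambda\in\neg i$ with
$$d:=\tfrac12\sum_kn_k(\mu_k-\lambda_k)^2\le(1-2\zeta/3)L.$$
Draw the samples of each arm in advance. The event $E=\{\tau=|n|,N_\tau=n,\hat\imath=i\}$ is determined by the algorithm's randomness and the first $n_k$ samples of each arm $k$. Let $\ell$ be the log-likelihood ratio of $\mu$ to $\lambda$ on these samples. Under $\mu$ it has law $\mathcal N(d,2d)$. Since $\mathbb P_\lambda(E)\le e^{-L}$,
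$$\mathbb P_\mu(E)\le e^{(1-\zeta/3)L}\,\mathbb P_\lambda(E)+\mathbb P_\mu\big(\ell>(1-\zeta/3)L\big)\le e^{-\zeta L/3}+e^{-\zeta^2L/36}.$$
Summing over the at most $m(CL+1)^K$ pairs $(i,n)$ proves the first claim. Inequality (1) follows because $D(N_\tau,\mu)\le D(N_t,\mu)$ when $\tau\le t$. ∎

Since $D(N_t,\mu)\le tD(\mu)$, inequality (1) also gives, uniformly on $\Theta$,
$$\mathbb P_\mu\big(\tau>(1-\zeta)T^*(\mu)L\big)\to1.\tag{4}$$
In particular, $\alpha\ge1$ for every $\delta$-correct algorithm.

### A.2 Expected Proportions Are Continuous

For any sampling rule, the laws of the first $s$ rounds under $\mu$ and $\mu'$ have relative entropy at most $s\|\mu-\mu'\|_\infty^2/2$. By Pinsker's inequality, every $[0,1]$-valued function $V$ of these rounds satisfies
$$|\mathbb E_\mu V-\mathbb E_{\mu'}V|\le\tfrac12\sqrt s\,\|\mu-\mu'\|_\infty.\tag{5}$$

Given $x>0$, let $t(\mu)=xT^*(\mu)L$, with minimum $t_-$ and maximum $t_+$ on $\Theta$. Let $p(\mu)=\mathbb E_\mu[N_{t(\mu)}]/t(\mu)$. The derivative of $t\mapsto N_{t,k}/t$ is at most $1/t$ in absolute value, so
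$$\|p(\mu)-p(\mu')\|_\infty\le\tfrac12\sqrt{t_++1}\,\|\mu-\mu'\|_\infty+\frac{|t(\mu)-t(\mu')|}{t_-}.\tag{6}$$
Hence, for any $\eta>0$, the map $w=(p+\eta\mathbf 1)/(1+K\eta)$ is a rule. By compactness and the definition of $\kappa$, some $\mu\in\Theta$ satisfies
$$D(w(\mu),\mu)\le D(\mu)/\kappa.\tag{7}$$

### A.3 Proof of Theorem 1

We show that for every $\eta>0$,
$$\alpha\ge\frac\kappa{1+K\eta}\Big(1-\frac{\sigma^2}{\eta^2}\Big).\tag{8}$$
If $\kappa\le1+K\eta$, this follows from $\alpha\ge1$. Otherwise take $1\le x<\kappa/(1+K\eta)$. Proposition 5 gives $x\le K$, so $t(\mu)$ lies in the range that defines $\sigma$.

For each $\delta$, take $\mu$ as in (7) and let $t=t(\mu)$. By Chebyshev's inequality, $N_t/t\le p(\mu)+\eta\mathbf 1$ with probability at least $1-\sigma^2/\eta^2-o(1)$. On that event,
$$D(N_t,\mu)\le t(1+K\eta)D(w(\mu),\mu)\le\frac{x(1+K\eta)}\kappa L.$$
The factor in front of $L$ is a constant below $1$. By (1),
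$$\mathbb E_\mu[\tau]\ge t\,\mathbb P_\mu(\tau>t)\ge xT^*(\mu)L\,\big(1-\sigma^2/\eta^2-o(1)\big).$$
Letting $x\uparrow\kappa/(1+K\eta)$ proves (8).

If $\sigma=0$, let $\eta\to0$. Otherwise put $u=(K\sigma)^{2/3}$ and $\eta=u/K$. Then (8) reads $\alpha\ge\kappa(1-u)/(1+u)\ge\kappa(1-2u)$.

For the variant with $N_\tau/\tau$, we may assume $\alpha<\infty$, so that $\sup_\Theta\mathbb E_\mu[\tau]<\infty$ for small $\delta$. Redefine $p(\mu)=\mathbb E_\mu[N_\tau/\tau]$. By Markov's inequality, $p$ is the uniform limit as $s\to\infty$ of $\mathbb E_\mu[\mathbb I\{\tau\le s\}N_\tau/\tau]$. It is therefore continuous by (5), and (7) again holds at some $\mu$. On the event $\{\tau\le t,\ N_\tau/\tau\le p(\mu)+\eta\mathbf 1\}$ we have $N_\tau\le t(1+K\eta)w(\mu)$. By Lemma 2 this event has probability $o(1)$, and we conclude as before. ∎

## Appendix B. Standard Problems

### B.1 Proof of Theorem 7

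**Any Low Arm and Any Sign.** Let $\varphi(x)=-x/\|x\|_\infty\in\Theta_0$, and let $i_k$ be the answer that declares arm $k$ low. On $\Theta_0$ we have $D(n,\mu,\neg i_k)=n_k\mu_k^2/2$, and all other answers have divergence $0$. So Lemma 6 applies, with $T^*=2$ and $T_S=\sum_k2/\mu_k^2\ge2K$. It gives $\kappa\ge K$, and Proposition 5 gives equality.

**$\epsilon$ Best Arm.** Put $v_k=2/(\epsilon^2n_k)$, and measure costs in units of $2/\epsilon^2$, so that $n$ costs $\sum_k1/v_k$. The alternative $\neg i$ is the union over $j\ne i$ of the half-spaces $\{\lambda_j>\lambda_i+\epsilon\}$. The divergence to the $j$-th one is $(\epsilon+\mu_i-\mu_j)_+^2/(2/n_i+2/n_j)$. Hence $n$ certifies $i$ if and only if
$$v_i+v_j\le\big(1+(\mu_i-\mu_j)/\epsilon\big)_+^2\qquad\text{for all }j\ne i.\tag{9}$$
We will use the identity $\min_{0<a<1}\{1/a+Y/(1-a)\}=(1+\sqrt Y)^2$.

*Lower bound.* Let $\varphi(x)=\epsilon x/\|x\|_\infty$ and $i_k=k$. If $x_k=0$, then arm $k$ is exactly $\epsilon$ below the best arm, and its divergence is $0$. So Lemma 6 applies.

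Certifying all arms forces $v_i+v_j\le1$ for all pairs. Then $\sum_kv_k\le K/2$, and $T_S\ge2K$ by Cauchy–Schwarz. On the other hand, a best arm is certified by taking $v=a$ on that arm and $v=1-a$ on the others. So $T^*\le(1+\sqrt{K-1})^2$, and the lower bound follows.

*Upper bound.* The map $S(\mu)=\arg\max_k\mu_k$ is upper hemicontinuous. By Lemma 4, it suffices to bound $T_{S(\mu)}/T^*$ at each $\mu$.

Suppose that $1\in S(\mu)$. If $v$ satisfies (9) for some $i$, then exchanging $v_1$ and $v_i$ gives a vector that satisfies (9) for $1$. Hence $T^*=T_{\{1\}}$, and the quotient is $1$ when $S(\mu)=\{1\}$.

Otherwise let $c_j=(1+(\mu_1-\mu_j)/\epsilon)^2\ge1$. At least one $c_j$ with $j\ge2$ equals $1$. By (9),
$$T^*=\min_{0<a<1}F(a),\qquad F(a)=\frac1a+\sum_{j\ge2}\frac1{c_j-a}.$$
Since $F'(a)\ge(1-a)^{-2}-a^{-2}$, the minimum is attained at some $a\le1/2$.

Let $Y=\sum_{j\ge2}1/(2c_j-1)$, which lies in $[1,K-1]$. For $a\le1/2$ we have
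$$(2c_j-1)(1-a)-(c_j-a)=(c_j-1)(1-2a)\ge0.$$
Therefore $F(a)\ge1/a+Y/(1-a)$, and $T^*\ge(1+\sqrt Y)^2$.

The vector $v_j=c_j-1/2$, for $1\le j\le K$, certifies every arm of $S(\mu)$ and costs $2+2Y$. Thus
$$\frac{T_{S(\mu)}}{T^*}\le\frac{2(1+Y)}{(1+\sqrt Y)^2}=1+\Big(\frac{\sqrt Y-1}{\sqrt Y+1}\Big)^2.$$
This increases on $Y\ge1$, and equals $2K/(1+\sqrt{K-1})^2$ at $Y=K-1$. ∎

### B.2 Proof of Theorem 8

Fix $s>1$ and $0<a<J/s$, and let $t=2aL$. For $\mu\in\Theta_0$, define
$$V^j_k=\frac{\mu_k^2N^j_{t,k}}{t/J+1}\in[0,1],\qquad Y_k=\sum_jV^j_k.$$
The vectors $V^j$ are independent, and $\sum_kY_k\le J$.

Let $A_k$ be the set of those $x\in\triangle_K$ for which $k$ maximises $\mathbb E_\mu Y_k$ at $\mu=-x/\|x\|_\infty$. It is closed by (5). Since $Y_k=0$ when $x_k=0$, some maximiser always has $x_k>0$. The $A_k$ therefore have a common point. At the corresponding instance, $\mathbb E_\mu Y_k\le J/K$ for all $k$.

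If $\max_kY_k<s$, then $D(N_t,\mu)\le s(t/J+1)/2=(sa/J)L+s/2$, where $sa/J<1$. Suppose that $\mathbb P_\mu(\max_kY_k\ge s)\le\pi$, with $\pi$ independent of $\delta$ and $a$. Then (1) gives $\alpha\ge a(1-\pi)$, and hence
$$J/\alpha_J\le s/(1-\pi).$$

For the first bound, note that $Y_k(Y_k-1)\le\sum_{j\ne j'}V_k^jV_k^{j'}$. The right side is non-negative and has mean at most $(J/K)^2$. By Markov's inequality and a union bound, we may take $\pi=J^2/(Ks(s-1))$. The choice $s=1+J/\sqrt K$ gives $1-\pi=1/s$.

For the second bound, take $s=\max\{2eJ/K,\log_2(2K)\}$. Chernoff's bound gives $\mathbb P_\mu(Y_k\ge s)\le(eJ/(Ks))^s\le2^{-s}$, so we may take $\pi=1/2$. ∎

## Appendix C. Algorithm Analysis

### C.1 Proof of Theorem 9

**Correctness.** Under $\lambda$, the process
$$M_t=\prod_k(1+N_{t,k})^{-1/2}\exp\Big(\tfrac12\tilde N_{t,k}(\hat\mu_{t,k}-\lambda_k)^2\Big)$$
is the likelihood ratio of $\lambda+\theta$ to $\lambda$, averaged over $\theta\sim\mathcal N(0,I)$. It is thus a non-negative martingale of mean $1$. If the algorithm returns $i$ with $\lambda\in\neg i$, then $M_\tau\ge1/\delta$. By Ville's inequality, this has probability at most $\delta$.

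**Tracking.** For one worker, let $e_s=n_s-\sum_{r<s}w(\hat\nu_r)$. The coordinates of $e_s-w(\hat\nu_s)$ sum to $-1$, so the arm pulled next has a negative coordinate. By induction, $e_s\le\mathbf 1$. The coordinates of $e_s$ sum to $0$, so $\|e_s\|_\infty\le K$. In particular, $n_{s,k}\ge bs-K$.

**Concentration.** Fix $\xi\in(0,1/2)$ and let
$$\rho(\xi)=\sup\{\|w(\mu')-w(\mu)\|_\infty:\mu\in\Theta,\ \|\mu'-\mu\|_\infty\le\xi\}.$$
By compactness, $\rho(\xi)\to0$ as $\xi\to0$.

Draw the samples of each worker in advance. Let $G_t$ be the event that, for every worker, every arm $k$ and every $n\ge\xi bt/(2J)$, the mean of the first $n$ samples is within $\xi$ of $\mu_k$. Summing Gaussian tails gives $\mathbb P_\mu(G_t^c)\le e^{-ct}$ for large $t$, with constants independent of $\mu$.

On $G_t$, for large $t$, each worker has $\|\hat\nu_s-\mu\|_\infty\le\xi$ for all $s\ge\xi t/J$. Summing over the workers,
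$$\|\hat\mu_t-\mu\|_\infty\le\xi,\qquad\|N_t/t-w(\mu)\|_\infty\le\xi+\rho(\xi)+J(K+1)/t.\tag{10}$$
Since $\xi$ is arbitrary, $\sigma=0$.

**Stopping.** On $\Theta$, the quantity $D(w(\mu),\mu)$ lies between $bD(\mu)$ and $D(\mu)$, so it is bounded and bounded away from $0$. We have $\tilde N_t\ge N_t-\mathbf 1$ and $w\ge b\mathbf 1$. For large $t$, (10) therefore gives
$$\tilde N_t\ge\big(1-(2\xi+\rho(\xi))/b\big)\,t\,w(\mu).$$
By the Lipschitz property in $\mu$, we can choose $\xi$ so small that on $G_t$,
$$D(\tilde N_t,\hat\mu_t)\ge\frac{t\,D(w(\mu),\mu)}{1+\zeta/2}.$$
If $t\ge(1+\zeta)L/D(w(\mu),\mu)$, the right side exceeds $L$ by at least a fixed positive multiple of $t$. For small $\delta$, that multiple exceeds $\frac K2\log(1+t)$. Hence $\tau\le t$ on $G_t$, which is the tail bound. Summing it over $t$ bounds the expectation. ∎

### C.2 Proof of Theorem 10

**Part 1.** Label the answers $1,\dots,m$. Fix $\xi>0$ and an integer $R\ge1$, and let $\beta=\xi/(2Rm)$. For a seed $\omega\in\{1,\dots,R\}$, define scores and gaps by
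$$s_i^\omega(\mu)=\log D(\mu,\neg i)+2\beta\omega i,\qquad g_i^\omega=\max_js_j^\omega-s_i^\omega\in[0,\infty].$$
The map $S_\omega(\mu)=\{i:g_i^\omega(\mu)=0\}$ is upper hemicontinuous, and each $i\in S_\omega$ has $T_{\{i\}}\le e^\xi T^*$. So Lemma 4 applies with
$$f_\omega=e^{2\xi}\,T^*\sum_i(1-g_i^\omega/\beta)_+,$$
and yields a rule $w_\omega$.

Fix $\mu$. Call a pair $i\ne j$ *close* at $\omega$ if both scores are finite and differ by less than $\beta$. The sum in $f_\omega$ is at most $1$ plus the number of close pairs. Each pair is close for at most one $\omega$, because the difference of its scores is affine in $\omega$, with slope at least $2\beta$ in absolute value. Hence
$$\frac1R\sum_\omega f_\omega(\mu)\le e^{2\xi}(1+m^2/R)\,T^*(\mu).$$
Draw $\omega$ uniformly, and run Smooth Track-and-Stop with $w_\omega$, extended as in Section 5.2. By Theorem 9, the ratio is at most $e^{2\xi}(1+m^2/R)/(1-Kb)$. This can be made arbitrarily close to $1$.

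**Part 2.** Choose $\beta>0$ and $\zeta\in(0,1/2)$ such that $\eta=2/\sqrt J+\beta$ satisfies $x(1+K\eta)\le(1-2\zeta)\kappa$. Apply Appendix A.2 to the sampling rule with its seed fixed to $\omega$. This gives expected proportions $p_\omega$, a rule $w_\omega$, and an instance $\mu_\omega$ satisfying (7).

Let $G\subseteq\Theta$ be a net of radius $\beta/\sqrt{t_++1}$ with $|G|=O(L^{K/2})$. For $\mu\in G$, define
$$n_\omega(\mu)=t(\mu)\big(p_\omega(\mu)+2J^{-1/2}\mathbf 1\big).$$
Call $\mu$ *bad for $\omega$* if $D(n_\omega(\mu),\mu)\le(1-\zeta)L$.

For small $\delta$, every seed has a bad point. Indeed, let $\mu\in G$ be nearest to $\mu_\omega$. By (6) and the uniform continuity of $T^*$, we have $\|p_\omega(\mu)-p_\omega(\mu_\omega)\|_\infty\le\beta$. So $n_\omega(\mu)\le t(\mu)(1+K\eta)w_\omega(\mu_\omega)$, and
$$D(n_\omega(\mu),\mu)\le x(1+K\eta)L\,\frac{D(w_\omega(\mu_\omega),\mu)}{D(\mu)}\le(1-2\zeta+o(1))L.$$
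The $o(1)$ term does not depend on the seed or the algorithm, because $D(w,\mu)/D(\mu)$ is uniformly continuous on $\triangle_K\times\Theta$.

It follows that some $\mu\in G$ is bad with probability at least $1/|G|$ over the seed. Let $t=t(\mu)$. Given the seed, the workers are independent. By (2) and Chebyshev's inequality, $N_t\le n_\omega(\mu)$ then holds with conditional probability at least $1-(1+J/t)^2/4\ge1/2$. Applying (1) to the whole algorithm, seed included, gives
$$\mathbb P_\mu(\tau>t)\ge\frac1{2|G|}-e^{-cL}.$$
For small $\delta$, this is at least a constant multiple of $L^{-K/2}$. ∎

## Appendix D. Proof of Theorem 11

Since $z\mapsto\mu(z)$ is a homeomorphism from $Z$ to $\Theta_\gamma$, we regard rules as continuous functions of $z$.

### D.1 Contractible Loops

If $\gamma$ is contractible, there is a continuous $g:Z\to X$ with $g(y,s)=\gamma(y)$ on the walls. Let $w_q(z)$ be proportional to $(r-\|q-g(z)\|_\infty)_+$ for $q\in Q$, and zero on the three further arms. This is a rule, by the choice of $Q$.

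Every arm in its support has mean $1$. The support is contained in $B(p)$ for any $p$ that belongs to it. By (3), $D(w(z),\mu(z))=1/2$. So $\kappa=1$, and $\alpha_J=1$ by Corollary 3.

### D.2 Filling a Loop

**Lemma 12.** *Let $\psi:Z\to[0,\infty)^Q$ be continuous and nowhere zero. Suppose that the support of each $\psi(z)$ has diameter at most $8r$. Suppose also that at each rim point $(y,1)$, this support lies within distance $4r$ of $\gamma(y)$. Then $\gamma$ is contractible.*

*Proof.* Let $U$ be the set of points at distance less than $1/6$ from $X$. For $u\in U$, let $\Pi(u)$ be the vector $(u-\frac16\mathbf 1)_+$, normalised to have sum $1$.

Suppose that $x\in X$ and $\|u-x\|_\infty<1/6$. Since $X$ is two-dimensional, $x$ has a coordinate of size at least $1/3$, so $\Pi(u)$ is well defined. Its support is contained in that of $x$. Hence $\Pi(u)$ lies in the smallest simplex of $X$ that contains $x$, and $\Pi:U\to X$ is continuous.

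Let $f(z)=\sum_q\psi_q(z)\,q\big/\sum_q\psi_q(z)$. This point is within $8r<1/6$ of a point of $Q$, so $\Pi\circ f$ maps the disc $Z$ continuously into $X$. On the rim, $f(y,1)$ is within $4r$ of $\gamma(y)$, so $\Pi(f(y,1))$ and $\gamma(y)$ lie in a common simplex. The straight-line homotopy thus deforms $\gamma$, inside $X$, to a loop that extends over a disc. ∎

### D.3 If $\kappa<2$, the Loop Is Contractible

Take a rule with $D(w(z),\mu(z))>1/4$ for all $z$. For $p\in Q$, let
$$\psi_p(z)=\Big(\sum_{q\in B(p)}w_q(z)\mu_q(z)^2-\frac12\Big)_+.$$
By (3), $\psi$ is nowhere zero.

If $\psi_p$ and $\psi_{p'}$ are both positive, then $B(p)$ and $B(p')$ each carry more than half of the weight. They therefore intersect, and $\|p-p'\|_\infty\le4r$.

On the rim, $\psi_p>0$ implies that some $q\in B(p)$ has positive mean. Such a $q$ is within $2r$ of $\gamma(y)$, so $p$ is within $4r$ of $\gamma(y)$. Lemma 12 applies.

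### D.4 If $\alpha_J=1$ for Some $J\ge2$, the Loop Is Contractible

Let $\zeta=1/(50K^2J)$, and take a $\delta$-correct $J$-worker algorithm with ratio below $1+\zeta^2$. Put $t_0=2(1-\zeta^2)L$ and $t=2(1+\zeta)L$. For small $\delta$, uniformly on $\Theta_\gamma$,
$$t_0\,\mathbb P_\mu(\tau>t_0)+(t-t_0)\,\mathbb P_\mu(\tau>t)\le\mathbb E_\mu[\tau]\le2(1+\zeta^2)L.$$
By (4), $\mathbb P_\mu(\tau>t_0)\to1$, so $\mathbb P_\mu(\tau>t)\le2\zeta$ for small $\delta$. By (1), the event
$$E=\{D(N_t,\mu)>(1-\zeta)L\}$$
then has probability at least $1-3\zeta$ on every instance. Fix one such $\delta$, small enough that also $(t/J-1)/(4K)>2\zeta t$.

On $E$, formula (3) gives a point $p$ with
$$\sum_{q\in B(p)}N_{t,q}\mu_q^2\ge2(1-\zeta)L\ge(1-2\zeta)t.$$
So every arm pulled more than $2\zeta t$ times belongs to $B(p)$ and has positive mean.

Let $V^j=N_t^j/|N_t^j|$ be the proportions of worker $j$. Call arm $q$ *heavy for $j$* at $\mu$ if $\mathbb E_\mu V^j_q>1/(2K)$. Each worker has a heavy arm, and each heavy arm satisfies $\mathbb P_\mu(V^j_q\ge1/(4K))\ge1/(4K)$.

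Let $q$ be heavy for worker 1, and $q'$ heavy for worker 2. By independence, both arms are pulled more than $2\zeta t$ times with probability at least $1/(16K^2)>3\zeta$. This event therefore meets $E$. It follows that $q$ and $q'$ belong to $Q$, have positive means, and are within $4r$ of each other.

Keeping $q'$ fixed, we see that the arms heavy for worker 1 form a non-empty subset of $Q$ of diameter at most $8r$. On the rim they lie within $2r$ of $\gamma(y)$, since their means are positive. Finally,
$$\psi_q(z)=\Big(\mathbb E_{\mu(z)}V^1_q-\frac1{2K}\Big)_+$$
is continuous by (5). Lemma 12 applies, and the proof of Theorem 11 is complete. ∎
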